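\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lnk}{\vec{L}(n,\mathbf{k})}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\conn}{conn}
\DeclareMathOperator{\wac}{wac}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Game Connectivity with Many Players\\ and Arbitrary Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A game is \emph{connected} if it has a pure Nash equilibrium and best-response paths lead from each non-equilibrium profile to each pure equilibrium. Johnston, Savery, Scott and Tarbush proved that, among generic $n$-player games with a pure equilibrium, all but an exponentially small fraction are connected, provided that no player has more than $\delta\sqrt{n/\log n}$ actions. We determine the connected fraction for arbitrary finite action sets, up to an error exponentially small in $n$. As $n\to\infty$, it tends to $1$ if and only if the size of the largest action set is negligible compared with the product of the other sizes. When every player has $k$ actions, the fraction that is not connected is asymptotic to $n(k-1)k^{1-n}+\frac{e}{e-1}e^{-n(n-1)}$ as $n\to\infty$, uniformly in $k$. We also show that, whatever the action sets, all but an $O(n^28^{-n})$ fraction of generic games with a pure equilibrium are weakly acyclic, so that a simple adaptive dynamic finds an equilibrium in them.
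\end{abstract}

\section{Introduction}

Can players who follow a simple rule of thumb be relied on to find a pure Nash equilibrium when there is one? In the worst case they cannot \citep{HM03,HM06}, but \citet*{JSST23} showed that typical games are much better behaved. They call a game \emph{connected} if it has a pure equilibrium and each non-equilibrium profile is joined to each pure equilibrium by a best-response path. Their main theorem says that at least a $1-e^{-cn}$ fraction of the generic ordinal $n$-player games with a pure equilibrium are connected, as long as no player has more than $\delta\sqrt{n/\log n}$ actions. They note that relaxing this condition appears to need a different method.

In a sequel, \citet{JSST26} treat games in which all players have the same number $k$ of actions. They prove that the connected fraction tends to $1$ as $n\to\infty$, uniformly in $k$, but without the exponential rate.

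Here we allow arbitrary finite action sets and compute the fraction. All fractions below are taken among generic games that have a pure Nash equilibrium. Our findings are summarised in points (i)--(iii).

\begin{enumerate}[label=(\roman*)]
\item Having many players does not by itself make connectedness typical, and we identify the exact condition that does (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}).
\begin{quote}
\emph{As the number of players grows, almost all games are connected if and only if each player has far fewer actions than her opponents have joint action profiles.}
\end{quote}
We also describe the transition, across which the limiting fraction falls from $1$ to $1/(e-1)$.

\item We find the asymptotic size of the exceptional set, and not only an upper bound. Theorem~\ref{thm:main} does this whenever there are at most $e^{c'n^2}$ action profiles, for a small constant $c'>0$. This includes the whole range of \citet{JSST23}. Theorem~\ref{thm:equal} does it for equal action sets of any size.

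\item Weak acyclicity, which is the property needed for convergence, requires no condition on the action sets (Theorem~\ref{thm:wac} and Corollary~\ref{cor:dynamics}).
\begin{quote}
\emph{Whatever the numbers of actions, a simple adaptive dynamic converges almost surely to a pure Nash equilibrium in all but an $O(n^28^{-n})$ fraction of games.}
\end{quote}
\end{enumerate}

The technical theorem behind the results of \citet{JSST23} is a dichotomy for the number of profiles from which a given profile can be reached. We extend it from $\delta\sqrt{n/\log n}$ to $e^{\delta n}$ actions per player (Theorem~\ref{thm:dichotomy}), which is best possible apart from the value of $\delta$.

\paragraph{Roadmap.} Section~\ref{sec:games} contains definitions and Section~\ref{sec:results} the main results. Section~\ref{sec:dynamics} deals with dynamics and Section~\ref{sec:discussion} with limitations. The proofs are in Appendices~\ref{app:grids}--\ref{app:last}.

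\section{Games and notions of connectivity}\label{sec:games}

We use the model of \citet{JSST23}. There are $n\ge2$ players, and player $i$ has action set $[k_i]=\{1,\dots,k_i\}$. We write $\kk=(k_1,\dots,k_n)$ and always label the players so that
\[
2\le k_1\le\dots\le k_n.
\]
A \emph{game} assigns to each player a total preorder on the set $A=\prod_i[k_i]$ of action profiles. It is \emph{generic} if no player is indifferent between two profiles that differ only in her own action. The finite set of generic games is denoted by $\cG(n,\kk)$.

The \emph{best-response graph} of a generic game has vertex set $A$. It has an edge $a\to b$ when $a$ and $b$ differ in exactly one coordinate $i$ and $b_i$ is player $i$'s best response to the other coordinates. Its \emph{sinks}, the vertices without outgoing edges, are the pure Nash equilibria. We say that $a$ can \emph{reach} $b$ if there is a directed path, possibly of length zero, from $a$ to $b$.

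\begin{definition}
A generic game is \emph{weakly acyclic} if each vertex can reach some sink. It is \emph{connected} if a sink exists and each non-sink can reach each sink.
\end{definition}

Among the games in $\cG(n,\kk)$ with a pure Nash equilibrium, let $\conn(n,\kk)$ be the fraction that are connected and $\wac(n,\kk)$ the fraction that are weakly acyclic.

\section{Main results}\label{sec:results}

Put
\[
K=k_n,\qquad M=\prod_{i<n}k_i,\qquad V=KM=|A|,\qquad \lambda=\frac1V\sum_{i=1}^nk_i(k_i-1),
\]
and define
\[
f(\lambda)=1-\frac{\exp(e^{-\lambda})-e^{-\lambda}}{e-1}.
\]
The function $f$ increases from $0$ to $1-1/(e-1)$. It satisfies $f(\lambda)=\lambda+O(\lambda^2)$, and so has order $\min(1,\lambda)$. Throughout the paper, implied constants are absolute.

\begin{theorem}\label{thm:main}
There is $c>0$ such that, for all $n\ge2$ and all $\kk$,
\[
1-\conn(n,\kk)=\bigl(1+O(e^{-cn})\bigr)f(\lambda)+O(e^{-cn^2}).
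\]
\end{theorem}

Since $\lambda\ge 1/V$, the last term can be absorbed into the first when $V\le e^{cn^2/2}$. Also $0\le\lambda-(K-1)/M\le n2^{2-n}$, which gives the following.

\begin{corollary}\label{cor:threshold}
If $n\to\infty$ and $K/M\to\alpha\in[0,\infty]$, then
\[
\conn(n,\kk)\to\frac{\exp(e^{-\alpha})-e^{-\alpha}}{e-1}.
\]
In particular, as $n\to\infty$, we have $\conn(n,\kk)\to1$ if and only if $K/M\to0$. Moreover, $1-\conn(n,\kk)=O((3/4)^n)$ whenever $k_n\le(3/2)^nk_{n-1}$.
\end{corollary}

Weak acyclicity has no such transition. Let
\[
\tau=\frac12\sum_{i<j}\Bigl(1-\frac1{k_i}\Bigr)\Bigl(1-\frac1{k_j}\Bigr)\Bigl(\frac{k_ik_j}{V}\Bigr)^3.
\]

\begin{theorem}\label{thm:wac}
There is $c>0$ such that, for all $n\ge2$ and all $\kk$,
\[
1-\wac(n,\kk)=\bigl(1+O(e^{-cn})\bigr)\tau+O(e^{-cn^2}).
\]
In particular, $1-\wac(n,\kk)=O(n^28^{-n})$.
\end{theorem}

The uniform bound has the right order, since $\tau=4n(n-1)8^{-n}$ for two-action games.

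Our third result identifies the additive term of Theorem~\ref{thm:main} for equal action sets. It shows that this term cannot be improved, except in the value of $c$.

\begin{theorem}\label{thm:equal}
There is $c>0$ such that, for all $n\ge2$ and $k\ge2$,
\[
1-\conn\bigl(n,(k,\dots,k)\bigr)=\bigl(1+O(e^{-cn})\bigr)\left(\frac{n(k-1)}{k^{n-1}}+\frac{e}{e-1}\,e^{-n(n-1)}\right).
\]
\end{theorem}

The two terms exchange dominance at $k=e^{(1+o(1))n}$. As a numerical illustration, the main term for $n=10$ and $k=2$ is $0.0195$, and the simulations of \citet{JSST23} give $0.0204$.

\subsection{Relationship to earlier work}

\citet{ACSZ21} studied the profiles reachable from a single starting point in two-action games. For $K\le\delta\sqrt{n/\log n}$, \citet{JSST23} proved that $1-\conn$ and $1-\wac$ both lie between $V^{-c'}$ and $V^{-c}$ for some constants $c,c'>0$. Theorems~\ref{thm:main} and~\ref{thm:wac} replace these bounds by asymptotic formulas, and continue to apply without the restriction on $K$.

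For equal action sets, \citet{JSST26} proved that $\inf_k\conn\to1$ as $n\to\infty$. Theorem~\ref{thm:equal} supplies the exact rate for every $k$. They remark that their approach can accommodate unequal action sets, but their theorems are stated for equal ones. Corollary~\ref{cor:threshold} shows that the uniform limit is false for unrestricted $\kk$. They also computed $\lim_{k\to\infty}\conn$ for each fixed $n\ge3$, a result that ours do not imply.

We do not use the theorems of these papers, but we borrow several ideas.
\begin{itemize}
\item From \citet{JSST26} we take the idea of exploring until many independent subgames have been entered, and the view of the backward exploration from a sink as a branching process.
\item The sticky $4$-cycles counted by $\tau$ are the obstruction that \citet{JSST23} use for their lower bound.
\item The coupling of cyclic best-response play with a random walk is due to \citet{H23}.
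\item The Chen--Stein method was applied to pure equilibria by \citet{RS00}.
\end{itemize}

\subsection{Proof approach and intuition}

We draw a game uniformly at random. Each main term then counts one local obstruction.
\begin{itemize}
\item A \emph{pendant} profile has just one outgoing edge, and this edge ends at an equilibrium. The expected number of pendant profiles is $\lambda$. Such a profile rules out connectedness if there is a second equilibrium, and this leads to $f(\lambda)$.
\item A \emph{sticky $4$-cycle} is a best-response cycle of length four with no exit. The expected number of these is $\tau$.
\item A \emph{secluded} equilibrium can be reached only from itself and its immediate neighbours. These account for the second term in Theorem~\ref{thm:equal}.
\end{itemize}

Most of the work lies in excluding all other obstructions when the $k_i$ may be on entirely different scales. The key new estimate is Lemma~\ref{lem:twopoint}. It says that, from any given profile, best responses can bring players $1,\dots,n-1$ to any given joint action with probability at least $n^{-3}$, once $n$ is large. This bound is weak, but it does not depend on $\kk$. We amplify it using two families of exponentially many disjoint subgames, in both of which player $n$ is free to move.

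\section{Implications for adaptive dynamics}\label{sec:dynamics}

In the \emph{best-response dynamic with inertia}, in each period each player $i$ independently switches to a best response with a fixed probability $p_i\in(0,1)$, and otherwise repeats her action. This dynamic is simple in the sense of \citet{JSST23}: it is uncoupled, stationary, and uses only the last period's play. In the \emph{random-sequence dynamic}, one uniformly chosen player best-responds in each period.

\begin{corollary}\label{cor:dynamics}
For all $n\ge2$ and all $\kk$, both dynamics converge almost surely to a pure Nash equilibrium from every initial profile, in all but an $O(n^28^{-n})$ fraction of the games in $\cG(n,\kk)$ that have one.
\end{corollary}

This follows from Theorem~\ref{thm:wac} by a standard argument \citep{Y04}. Each dynamic is a finite Markov chain in which sinks are absorbing and every best-response path has positive probability. In a weakly acyclic game it is therefore absorbed almost surely.

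\citet{H23} conjectured that, for $n>2$, the random-sequence dynamic finds a pure equilibrium, given that one exists, with probability tending to $1$ as $M\to\infty$. Corollary~\ref{cor:dynamics} proves the case $n\to\infty$ for arbitrary action sets.

\section{Discussion}\label{sec:discussion}

Our error terms decay with the number of players, and we have not optimised the constants. The theorems therefore give no information when $n$ is small and fixed. It would be interesting to know the limiting connected fraction in that case when the action sets grow at different rates.

When the action sets are unequal and so large that $\lambda$ is below $e^{-cn^2}$, Theorem~\ref{thm:main} gives only an upper bound on the exceptional fraction. The same is true of Theorem~\ref{thm:wac} when $\tau$ is below $e^{-cn^2}$. Finally, we count all generic games with equal weight, so our conclusions need not hold within structured classes of games.

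\appendix

\section{Connectivity of directed grids}\label{app:grids}

An \emph{$i$-line}, or a line in direction $i$, is a subset of $A$ obtained by fixing all coordinates except the $i$th. Choose a \emph{winner} on each line, independently and uniformly, and draw an edge to it from every other vertex of the line. Following \citet{JSST23}, we call the resulting graph $\Lnk$. It is distributed as the best-response graph of a uniform element of $\cG(n,\kk)$, because permuting player $i$'s preferences within a single $i$-line is a bijection of $\cG(n,\kk)$. Each vertex is a sink with probability $1/V$.

The next theorem was proved by \citet[Theorem~3]{JSST23} under the hypothesis $K\le\delta\sqrt{n/\log n}$.

\begin{theorem}\label{thm:dichotomy}
For each $\eps>0$ there are $c,\delta>0$ such that the following holds whenever $K\le e^{\delta n}$. With probability at least $1-V^{-c}$, each vertex of $\Lnk$ that can be reached from more than $(1+\eps)K\log K$ vertices can be reached from all non-sinks.
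\end{theorem}

In the proofs we assume that $n$ exceeds a large absolute constant. For bounded $n$, Theorems~\ref{thm:main}--\ref{thm:equal} hold by the choice of the implied constants, and Theorem~\ref{thm:dichotomy} is vacuous once $\delta$ is small. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We put
\[
p=n^{-3},\qquad \mu=\frac{k_{n-1}k_n}{V},\qquad\text{so that}\qquad \frac1M\le\mu\le2^{2-n}.
\]

Let $\Out(x)$ be the set of vertices that $x$ can reach, and $\In(x)$ the set of vertices that can reach $x$. We say that $x$ \emph{can reach a line} $\ell$ if $\Out(x)$ meets $\ell$. In that case $x$ can reach the winner of $\ell$. Whether $x$ can reach $\ell$ does not depend on the winner of $\ell$, since a path can be stopped on first entering $\ell$.

A \emph{box} is a subset of $A$ obtained by fixing some coordinates. The graph induced on a box is a smaller copy of the model, determined by the lines contained in the box.

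\subsection{Outline of the proofs}

After some preliminaries in Appendix~\ref{app:prelim}, we prove the basic estimate on reaching a line in Appendix~\ref{app:twopoint}. In Appendix~\ref{app:hubs} we introduce special lines, called hubs. We show that a vertex is very likely to reach all hubs unless many coordinates are constant on its out-set, and that a sink is very likely to be reached from some hub. Appendix~\ref{app:local} counts the out-sets on which many coordinates are constant. Appendices~\ref{app:main} and~\ref{app:last} deduce the theorems.

\section{Proofs: preliminaries}\label{app:prelim}

We use the Chernoff bound in the form $\Prb(X\le\E X/2)\le e^{-\E X/8}$ for binomial $X$.

We also use the following \emph{proposal coupling}. Suppose that a process makes finitely many steps. Each step selects a line as a function of the past, and then proposes a uniformly random vertex of that line. Declare the winner of each selected line to be the first vertex proposed on it, and choose the other winners independently and uniformly. Then all winners are independent and uniform, also conditionally on the initial state of the process.

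\begin{lemma}\label{lem:fresh}
Suppose that the winners are independent, but not necessarily uniform. Let $\mathcal Q$ be a family of disjoint boxes. For each $Q\in\mathcal Q$ and $y\in Q$, let $E(y)$ be an event of probability at least $1-\eta$ that is determined by the lines contained in $Q$. Fix a vertex $x$, and let $S$ be either $\Out(x)$ or $\In(x)$. Then, with probability at most $\eta^r$, the set $S$ meets at least $r$ boxes of $\mathcal Q$ and $E(y)$ fails for all $y\in S\cap\bigcup\mathcal Q$.
\end{lemma}

\begin{proof}
Discover $S$ one vertex at a time, starting from $x$, by revealing the winners of lines through discovered vertices. In addition, when the first vertex $y$ of a box $Q\in\mathcal Q$ is discovered, reveal all lines contained in $Q$. None of these has been revealed before, so $E(y)$ fails with conditional probability at most $\eta$. Apply this to each of the first $\lceil r\rceil$ boxes entered.
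\end{proof}

\begin{lemma}[{\citealp[Theorem~2]{AGG89}}]\label{lem:stein}
Let $(X_\alpha)$ be a finite family of indicator variables. Suppose that for each $\alpha$ there is a set $N_\alpha\ni\alpha$ such that $X_\alpha$ is independent of $(X_\beta)_{\beta\notin N_\alpha}$. Put
\[
b_1=\sum_\alpha\sum_{\beta\in N_\alpha}\E X_\alpha\,\E X_\beta,\qquad b_2=\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}\E[X_\alpha X_\beta].
\]
Then $(X_\alpha)$ is within total variation distance $4(b_1+b_2)$ of a family of independent Poisson variables with the same means.
\end{lemma}

\begin{lemma}\label{lem:sinks}
Condition on the winners of a fixed set of at most $4n$ lines. The probability that some sink lies on none of these lines is $1-e^{-1}+O(n/M)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stein} to the sink indicators of the vertices on none of the lines. There are at least $V-4nK$ such vertices, so the means sum to $1-O(n/M)$. Let $N_v$ consist of those that share a line with $v$. Then $b_1\le nK/V=n/M$, and $b_2=0$ because no line contains two sinks.
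\end{proof}

\section{Proofs: reaching a given line}\label{app:twopoint}

\begin{lemma}\label{lem:twopoint}
For all sufficiently large $n$, all $\kk$ and every $n$-line $\ell$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item the expected number of $n$-lines whose winner can reach $\ell$ is at least $M/(576n)$;
\item each fixed vertex can reach $\ell$ with probability at least $n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We embed a branching random walk in the graph. Identify $[k_1]$ with $\mathbb Z/k_1\mathbb Z$ and put $\gamma=2-1/k_1\in[3/2,2)$. Let $T$ be the largest integer with $\gamma^T\le M/(144n)$, so that $1\le T\le3\log M$.

The \emph{nodes} are the binary words of length at most $T$, viewed as a rooted tree. Each node $a$ carries independent uniform variables $\xi_a\in[k_1]$ and $\eta_a(j)\in[k_j]$ for $2\le j\le n$. It moves a token from a starting vertex $x_a$ as follows. For $j=2,\dots,n$ in turn, it resets coordinate $j$ to $\eta_a(j)$, and so arrives at a vertex $y_a$. In a final step it adds $\xi_a$ to the first coordinate. The child $a0$ starts at the resulting vertex, and the child $a1$ starts at $y_a$.

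The root $\varnothing$ is slightly different. It starts at a uniform vertex $z$ and omits the steps in directions $2,\dots,n-1$. For these directions we set $\eta_\varnothing(j)=z_j$.

The root is \emph{alive}. If $a$ is alive then so is $a0$, and $a1$ is alive if in addition $\xi_a\ne0$. No other nodes are alive, so the expected number of alive leaves is $\gamma^T$. Let the alive nodes make their steps in order of increasing depth, and build $\Lnk$ by the proposal coupling.

Call an alive leaf \emph{clean} if every step made by it or by one of its ancestors is the first step on its line. Each such step moves the token to the winner of the line. Hence the winner of the $n$-line through $z$ can reach the $n$-line used by any clean leaf. Different clean leaves use different $n$-lines.

Fix a leaf $u$ and condition on its being alive. Let $a$ be the node at depth $t$ on the path to $u$. Let $b\ne a$ have depth at most $t$, and condition also on $b$ being alive. The conditioning says only that certain variables $\xi$ are non-zero. We bound the probability that $a$ and $b$ use a common line.

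Their $1$-lines are determined by $\eta_a$ and $\eta_b$, so they coincide with probability $k_1/V\le1/M$. Now let $i\ge2$. The $i$-line used by $a$ has the same first coordinate as $x_a$. Its $j$th coordinate is $\eta_a(j)$ for $1<j<i$, and is $\eta_{a^-}(j)$ for $j>i$, where $a^-$ is the parent of $a$. The same description applies to $b$, if $b$ uses direction $i$. There are three cases.
\begin{itemize}
\item If $a$ and $b$ are siblings, the first coordinates differ, so the lines differ.
\item If $b$ is an ancestor of $a$, the coordinates other than $1$ and $i$ all agree with probability $k_1k_i/V\le k_1/M$.
\item Otherwise the same bound $k_1/M$ holds, independently of the variables $\xi$. Let $a^*$ be the last common ancestor of $a$ and $b$. The first coordinates differ by $\pm\xi_{a^*}$ plus a function of the other variables $\xi$. So they agree with probability at most $1/(k_1-1)\le2/k_1$.
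\end{itemize}
Thus $a$ and $b$ share a line with probability at most $nk_1/M$ if $b$ is an ancestor of $a$, and at most $2n/M$ otherwise.

Given that $u$ is alive, the expected number of alive nodes of depth at most $t$ that are off the path to $u$ is at most
\[
\sum_{h=1}^t\sum_{j=0}^{t-h}\gamma^j\le6\gamma^t.
\]
Since $k_1\le\sqrt M$ and $M\ge2^{n-1}$, the conditional probability that $u$ is not clean is at most
\[
\frac{2n}{M}\sum_{t=0}^T6\gamma^t+\frac{nk_1T^2}{M}\le\frac{36n\gamma^T}{M}+\frac{9n(\log M)^2}{\sqrt M}\le\frac12.
\]
So the winner of a uniform $n$-line can reach at least $\gamma^T/2\ge M/(576n)$ of the $n$-lines in expectation. Relabelling actions preserves the law of the graph and acts transitively on $n$-lines, so (a) follows by double counting.

(b) Let $G=\Lnk$, and let $z$ be an independent uniform vertex. Since $z$ can reach the winner of its own $n$-line, (a) shows that $z$ can reach $\ell$ with probability at least $1/(576n)$.

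Fix $x$. Put $x^i=(z_1,\dots,z_i,x_{i+1},\dots,x_n)$, and let $\ell_i$ be the $i$-line containing $x^{i-1}$ and $x^i$. For $0\le i\le n$, form $G_i$ from $G$ by making $x^j$ the winner of $\ell_j$ for all $j\le i$. Given $z_1,\dots,z_{i-1}$, the passage from $G_{i-1}$ to $G_i$ resamples the winner of one previously unmodified line. So each $G_i$ has the same law as $G$.

Suppose that $G$ has a path from $z$ to $\ell$. If the path uses no edge inside any $\ell_i$, then $x$ can reach $\ell$ in $G_n$, by way of $x^n=z$. Otherwise, let the last such edge lie in $\ell_i$. In $G_{i-1}$, the vertex $x$ can reach $x^{i-1}$, then the original winner of $\ell_i$, and then $\ell$ along the rest of the path. A union bound over $G_0,\dots,G_n$ gives
\[
(n+1)\,\Prb(x\text{ can reach }\ell)\ge\frac1{576n},
\]
which proves (b) for large $n$.
\end{proof}

\section{Proofs: hubs}\label{app:hubs}

A \emph{split} $\sigma=(I,J,d)$ is a partition of $[n]$ into $I$, $J$ and $\{d\}$ with $k_d=K$ and $|I|,|J|\ge n/2-1$. Given a split, we call the $d$-lines \emph{long}. A \emph{row} is a box obtained by fixing the coordinates in $I$, and a \emph{column} is a box obtained by fixing those in $J$. Any row meets any column in exactly one long line. The number of columns is
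\[
P=\prod_{j\in J}k_j\ge2^{n/2-1}.
\]
The \emph{standard split} has $I=\{1,\dots,\lfloor(n-1)/2\rfloor\}$ and $d=n$, and it satisfies $P\ge\sqrt M$. Direction $d$ is a longest direction in every row and column, so Lemma~\ref{lem:twopoint} applies inside each of them.

\begin{definition}[Hub]
A long line $\ell$ is a \emph{hub} if at least $pP/2$ of the $P$ long lines in its row have a winner that can reach $\ell$ inside that row. A vertex is \emph{$\sigma$-accessible} if it can be reached from the winner of a hub.
\end{definition}

By Lemma~\ref{lem:twopoint}(a), the expected proportion of such lines in the row is at least $p$. So each long line is a hub with probability at least $p/2$. This event is determined by the row and is independent of the line's own winner.

\begin{definition}[Wide and narrow vertices]
A vertex $x$ is \emph{narrow} if at least $n/4$ coordinates are constant on $\Out(x)$. Otherwise it is \emph{wide}.
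\end{definition}

Let $B_\sigma$ be the event that every wide vertex can reach every hub, and hence every $\sigma$-accessible vertex. Let $B'_\sigma$ be the event that this holds for the wide vertices that win their long lines.

\begin{lemma}\label{lem:wide}
For every split, $B_\sigma$ fails with probability at most $2VMP^{-n/15}$, and $B'_\sigma$ fails with probability at most $2M^2P^{-n/15}$.
\end{lemma}

\begin{proof}
Fix a vertex $x$ and a long line $\ell$, and condition on the winner of the long line through $x$. We show that the event
\[
\{x\text{ is wide},\ \ell\text{ is a hub},\ x\text{ cannot reach }\ell\}
\]
has conditional probability at most $2P^{-n/15}$. Both statements then follow by a union bound, as $x$ wins its long line with probability $1/K$.

Condition also on all lines in the row $Q_0$ of $\ell$, and assume that $\ell$ is a hub. Call a column \emph{useful} if the winner of its long line in $Q_0$ can reach $\ell$ inside $Q_0$. At least $pP/2$ columns are useful.

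\emph{Step 1: reaching many useful columns.} Let $Q$ be a row other than $Q_0$ and the row of $x$. For $y\in Q$, let $E(y)$ be the event that $y$ can reach vertices of at least $P^{1/5}+1$ useful columns inside $Q$.

To estimate its probability, start a token at $y$ and run $t=\lceil P^{1/4}\rceil$ rounds. Each round resamples the coordinates in $J$ in a fixed order, and then coordinate $d$. Build the graph on $Q$ by the proposal coupling. Between two steps in the same direction, all other free coordinates are resampled. Also, $Q$ contains at least $P$ lines in each free direction. So with probability at least $1-nt^2/P$ no line is used twice. In that case the token visits only vertices that $y$ can reach, and its $t$ long lines lie in distinct columns.

The columns of these $t$ long lines are independent and uniform. By the Chernoff bound, at least $pt/4\ge P^{1/5}+1$ of them are useful, except with probability $e^{-pt/16}$. So $E(y)$ fails with probability at most
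\[
nt^2/P+e^{-pt/16}\le P^{-1/3}.
\]

If $x$ is wide, more than $n/4-1$ coordinates in $I$ vary on $\Out(x)$. Each edge changes only one coordinate, so $\Out(x)$ meets more than $n/4$ rows. At least $n/5$ of these differ from $Q_0$ and the row of $x$. By Lemma~\ref{lem:fresh}, the probability that $x$ is wide and $\Out(x)$ meets fewer than $P^{1/5}$ useful columns not containing $x$ is at most $P^{-n/15}$.

\emph{Step 2: reaching the hub.} For $y$ in a useful column not containing $x$, let $E'(y)$ be the event that $y$ can reach, inside this column, the long line in which the column meets $Q_0$. That is the only line in the column on which we have conditioned, and its winner does not affect $E'(y)$. So $E'(y)$ has probability at least $p$, by Lemma~\ref{lem:twopoint}(b).

If $E'(y)$ holds for some $y\in\Out(x)$, then $x$ can reach $\ell$. By Lemma~\ref{lem:fresh}, the probability that $\Out(x)$ meets at least $P^{1/5}$ of these columns but misses $\ell$ is at most $\exp(-pP^{1/5})\le P^{-n/15}$. Adding the bounds from the two steps completes the proof.
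\end{proof}

\begin{lemma}\label{lem:access}
Let $v$ be a fixed vertex.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For the standard split $\sigma$, we have $\Prb(v\text{ is not $\sigma$-accessible}\mid v\text{ is a sink})\le e^{-cn^2}$.
\item For any split $\sigma$ and positive integer $r$, the probability that $\In(v)$ meets more than $r$ rows and $v$ is not $\sigma$-accessible is at most $e^{-pr/(2K)}$. The same holds conditionally on $v$ being a sink.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $v$ being a sink, and put $m=|I|$. We grow a subset of $\In(v)$ by using each direction in $I$ once, in decreasing order of length. Let $R_0$ be the long line through $v$. For $j=1,\dots,m$, put $i=m+1-j$, and obtain $R_j$ from $R_{j-1}$ by adding all $i$-lines whose winner is in $R_{j-1}$.

Coordinate $i$ is constant on $R_{j-1}$, so the $i$-lines through its vertices are distinct. Apart from the one that $v$ wins, they have not been revealed. Hence the number of lines added dominates a $\mathrm{Bin}(|R_{j-1}|,1/k_i)$ variable, and each contributes $k_i-1\ge k_i/2$ new vertices.

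The set $R_{j-1}$ contains $j$ lines through $v$, each of size at least $k_i$. So $|R_{j-1}|\ge jk_i/2$, and the Chernoff bound gives
\[
\Prb\bigl(|R_j|<\tfrac54|R_{j-1}|\bigm|R_0,\dots,R_{j-1}\bigr)\le e^{-j/16}.
\]
At least $n/5$ steps have $j\ge n/5$. The probability that at least $n/10$ of these fail to give growth by a factor $5/4$ is at most $2^ne^{-n^2/800}$. Outside this event,
\begin{equation}\label{eq:growth}
|\In(v)|\ge|R_m|\ge K(5/4)^{n/10}.
\end{equation}

The set $R_m$ lies in the column of $v$. The long lines $\ell\ne R_0$ of this column lie in distinct rows, and no line contained in those rows has been revealed. So the events ``$\ell$ is a hub and its winner is in $R_m$'' are conditionally independent, with probabilities at least $p|\ell\cap R_m|/(2K)$. Given \eqref{eq:growth}, they all fail with probability at most
\[
\exp\bigl(-p(|R_m|-K)/(2K)\bigr)\le e^{-n^2}.
\]
This proves (a).

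(b) Apply Lemma~\ref{lem:fresh} to the rows not containing $v$. Take $E(y)$ to be the event that the long line through $y$ is a hub with winner $y$. This has probability at least $p/(2K)$. Conditioning on $v$ being a sink keeps the winners independent and does not affect these rows.
\end{proof}

\section{Proofs: local obstructions}\label{app:local}

A \emph{trap} is a set $S$ of at least two vertices such that $\Out(x)=S$ for all $x\in S$. A game is weakly acyclic exactly when its graph has no trap.

Every trap contains a directed cycle. In a cycle, consecutive edges have different directions, and no direction is used exactly once. So a trap with at most four vertices is a directed cycle around a rectangle, each of whose vertices wins its other $n-2$ lines. This is a \emph{sticky $4$-cycle}.

A vertex $x$ is \emph{pendant} if $|\Out(x)|=2$. Equivalently, $x$ loses exactly one of its lines, and the winner of that line is a sink. Let $W$, $Y$ and $Z$ be the numbers of sticky $4$-cycles, pendant vertices and sinks, respectively.

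We first show that larger narrow out-sets are of lower order.

\begin{lemma}\label{lem:narrow}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The expected number of narrow vertices $x$ with $|\Out(x)|\ge3$ is at most $n^C\lambda\mu$.
\item The expected number of narrow vertices in traps of size at least $5$ is at most $n^C\mu^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$, and put $S=\Out(x)$ and $s=|S|$. Suppose that coordinate $i$ takes $\nu_i+1$ values on $S$, and that $S$ meets $L_i$ lines in direction $i$. Put
\[
\nu=\sum_i\nu_i,\qquad g_i=L_i-\nu_i-1,\qquad F=\{i:\nu_i=0\}.
\]
Then $s\le\prod_i(\nu_i+1)\le2^\nu$, and $g_i=s-1$ for $i\in F$.

\emph{Step 1: constraints on the $g_i$.} Explore $S$ from $x$ by a fixed rule, querying the winner of each line through a discovered vertex once. Call a query in direction $i$ \emph{new} if no previously discovered vertex has the same $i$th coordinate as the winner. Otherwise call it a \emph{repeat}. Direction $i$ has exactly $\nu_i$ new queries, and hence $g_i+1$ repeats. Each new query discovers a vertex, so $\nu\le s-1$.

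A new query in direction $j\ne i$ discovers a vertex whose $i$-line contains no earlier vertex. Therefore $L_i\ge1+\nu-\nu_i$, that is, $g_i\ge\nu-2\nu_i$. It follows that
\begin{equation}\label{eq:g}
g_i\ge-1\ \text{ for all }i,\qquad \sum_{i\in U}g_i\ge(|U|-2)\nu\ \text{ for all }U\subseteq[n].
\end{equation}

If $S$ is a trap, then moreover $g_i\ge0$ for all $i$. This is clear for $i\in F$. For $i\notin F$, take a path back to $x$ from a vertex of $S$ whose $i$th coordinate is not $x_i$. It uses an $i$-line whose winner has $i$th coordinate $x_i$, and the query of this line is a repeat.

\emph{Step 2: a first-moment bound.} Prescribe $s$, $F$, and integers $h_i\ge-1$ for $i\notin F$. We claim that the expected number of vertices $x$ with these values of $s$ and $F$, and with $g_i\ge h_i$ for all $i\notin F$, is at most
\begin{equation}\label{eq:count}
\prod_{i\in F}k_i^{-(s-1)}\prod_{i\notin F}s^{2(h_i+1)}k_i^{-h_i}.
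\end{equation}
For each $i\notin F$, choose the positions of $h_i+1$ repeats among the at most $s$ queries in direction $i$. This can be done in at most $s^{h_i+1}$ ways. While at most $s$ vertices have been discovered, each chosen query is a repeat with conditional probability at most $s/k_i$. For $i\in F$, each of the $s$ queries in direction $i$ must return the value $x_i$, which has conditional probability $1/k_i$. Multiplying these bounds, and then multiplying by the $V$ choices of $x$, gives \eqref{eq:count}.

\emph{Step 3: comparing exponents.} Say that $h\in\mathbb Z^n$ is \emph{$r$-large} if all its entries are at least $-1$ and, for each $t\ge2$, any $t$ entries have sum at least $r(t-2)$. For such $h$,
\begin{equation}\label{eq:abel}
\prod_ik_i^{-h_i}\le\frac{k_n}{k_{n-1}}\mu^r\le2\lambda\mu^{r-1},\qquad\text{and}\qquad\prod_ik_i^{-h_i}\le\mu^r\ \text{ if }h_n\ge0.
\end{equation}
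Indeed, each tail sum $h_j+\dots+h_n$ is at least the corresponding tail sum of $(r,\dots,r,1,-1)$. If $h_n\ge0$, it is at least that of $(r,\dots,r,0,0)$. Since $\log k_i$ is positive and non-decreasing in $i$, summation by parts gives \eqref{eq:abel}. We have also used $(k_n/k_{n-1})\mu=K^2/V\le2\lambda$.

\emph{Step 4: large $s$.} Fix a constant $s_0\ge2^{12}$ such that $\sum_{s>s_0}7s^{10}2^{-(s-5)/4}\le1$. For $s>s_0$ we have $\nu\ge12$, so by \eqref{eq:g} at most two of the $g_i$ are less than $4$. Put $h_i=\min(g_i,4)$ for all $i$. Any two entries of $h$ have non-negative sum, so $h$ is $4$-large.

There are at most $7^n$ choices of $(F,h)$. If $x$ is narrow then $|F|\ge n/4$, so \eqref{eq:count} is at most
\[
s^{10n}2^{-(s-5)n/4}\prod_ik_i^{-h_i}.
\]
By \eqref{eq:abel} and the choice of $s_0$, the range $s>s_0$ contributes at most $2\lambda\mu^3$ to (a), and at most $\mu^4$ to (b).

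\emph{Step 5: bounded $s$.} Suppose $s\le s_0$. Fewer than $s_0$ directions lie outside $F$, and each has $-1\le g_i<s_0$. So there are $O(n^{s_0})$ choices of $(s,F,g)$. With $h=g$, the bound \eqref{eq:count} is $O(\prod_ik_i^{-g_i})$. If $s\ge3$ then $\nu\ge2$, so $g$ is $2$-large, and (a) follows from \eqref{eq:abel}.

For (b), it remains to show that $g$ is $4$-large when $S$ is a trap with $s\ge5$. If $\nu\ge4$, this follows from \eqref{eq:g}. Since $g_i\ge0$ for all $i$ and $g_i\ge4$ on $F$, it also holds if at most two directions lie outside $F$.

In the remaining case, exactly three directions lie outside $F$ and each has $\nu_i=1$. Then $S$ is a $2\times2\times2$ cube with at most three vertices removed. The removed vertices span at most two edges of the cube, so the three values $L_i$ sum to at least $10$. The three values $g_i=L_i-2$ therefore sum to at least $4$, as required.
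\end{proof}

We now count the two main obstructions. We use the fact that, for a non-negative integer variable $X$ and an event $E$,
\begin{equation}\label{eq:bonf}
0\le\E[X\mathbf 1_E]-\Prb(\{X\ge1\}\cap E)\le\E[X(X-1)].
\end{equation}

\begin{lemma}\label{lem:sticky}
$\Prb(W\ge1,\,Z\ge1)=(1+O(e^{-cn}))(1-e^{-1})\tau$.
\end{lemma}

\begin{proof}
There are $2\binom{k_i}2\binom{k_j}2V/(k_ik_j)$ oriented rectangles in directions $i$ and $j$. Each is a sticky $4$-cycle with probability $(k_ik_j)^{-2}(k_ik_j/V)^4$. Hence $\E W=\tau$.

Each of these events prescribes the winners of the $4n-4$ lines meeting the rectangle, and all those winners are non-sinks in the rectangle. So Lemma~\ref{lem:sinks} gives
\[
\E[W\mathbf 1_{Z\ge1}]=\tau\bigl(1-e^{-1}+O(n/M)\bigr).
\]
Distinct traps are disjoint, so two compatible events of this kind involve disjoint sets of lines. Thus $\E[W(W-1)]\le\tau^2$. Now apply \eqref{eq:bonf}, noting that $\tau\le n^2\mu^3$.
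\end{proof}

\begin{lemma}\label{lem:pendant}
Let $\cE=\{Y\ge1,\,Z\ge2\}$. Then $\Prb(\cE)=(1+O(e^{-cn}))(1-e^{-1})f(\lambda)$. If $\lambda>n^2$, then also $\Prb(Y=0,\,Z\ge2)=O(e^{-cn})$.
\end{lemma}

\begin{proof}
Let $x\ne v$ share an $i$-line. The event that $x$ is pendant with out-neighbour $v$ prescribes the winners of $2n-1$ lines, each to be $x$ or $v$. It has probability $k_i/V^2$. Hence $\E Y=\lambda$, and Lemma~\ref{lem:sinks} gives
\[
\E[Y\mathbf 1_{Z\ge2}]=\lambda\bigl(1-e^{-1}+O(n/M)\bigr).
\]
Consider two compatible events of this kind, for pairs $(x,v)$ and $(x',v')$ with $x\ne x'$. If $v\ne v'$, they involve disjoint sets of lines. If $v=v'$, they share only the lines through $v$. Therefore
\[
\E[Y(Y-1)]\le\lambda^2+\sum_vV^{-1}\lambda^2=2\lambda^2.
\]
By \eqref{eq:bonf}, this proves the lemma when $\lambda\le\sqrt\mu$.

Now let $\lambda>\sqrt\mu$. Give each $n$-line two indicators. The first records that it contains a sink and no pendant vertex, and the second that it contains a sink and a pendant vertex. Given a sink on the line, each other vertex of the line is pendant independently with probability $1/M$. So the two types have total means $q'$ and $1-q'$, where
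\[
q'=(1-1/M)^{K-1}=q+O(n\mu),\qquad q=e^{-\lambda}.
\]

The indicators of an $n$-line are determined by the lines that meet it. They are thus independent of the indicators of all $n$-lines outside a set of at most $nk_{n-1}$, namely those that differ from it in at most one coordinate. The two indicators of one line are mutually exclusive, and two distinct $n$-lines both contain sinks with probability at most $M^{-2}$. So Lemma~\ref{lem:stein} applies with $b_1+b_2\le2nk_{n-1}/M=2n\mu$.

The expected number of pendant vertices whose lost line is not an $n$-line is at most $n\mu$. We conclude that
\[
\Prb(Z\ge2)=1-2e^{-1}+O(n\mu),\qquad\Prb(Y=0,\,Z\ge2)=e^{-1}(e^q-1-q)+O(n\mu).
\]
The second formula gives the last assertion of the lemma. Subtracting, we obtain $\Prb(\cE)=(1-e^{-1})f(\lambda)+O(n\mu)$. The error is $O(n\sqrt\mu\,f(\lambda))$ because $\lambda>\sqrt\mu$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:wac}}\label{app:main}

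Let $\sigma$ be the standard split. By Lemma~\ref{lem:access}(a) and a union bound, all sinks are $\sigma$-accessible except with probability $e^{-cn^2}$. By Lemma~\ref{lem:sinks},
\begin{equation}\label{eq:Z}
\Prb(Z\ge1)=1-e^{-1}+O(n/M).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:wac}]
By Lemma~\ref{lem:wide}, $B'_\sigma$ fails with probability at most $2M^{2-n/30}\le e^{-cn^2}$. Suppose that $B'_\sigma$ holds and that there is a $\sigma$-accessible sink. Every trap contains the winner of a long line. This winner cannot reach a sink, so it is narrow.

Lemma~\ref{lem:narrow}(b) therefore gives
\[
\Prb(Z\ge1\text{ and there is a trap})=\Prb(W\ge1,\,Z\ge1)+O(n^C\mu^4+e^{-cn^2}).
\]
Since $\mu^3/8\le\tau\le n^2\mu^3$ and $\mu\le2^{2-n}$, the theorem follows from Lemma~\ref{lem:sticky} and \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cD$ be the event that some non-sink cannot reach some sink. Then $1-\conn(n,\kk)=\Prb(\cD)/\Prb(Z\ge1)$. A pendant vertex reaches exactly one sink, so $\cE\subseteq\cD$. By Lemma~\ref{lem:pendant} and \eqref{eq:Z}, it suffices to show that
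\[
\Prb(\cD\setminus\cE)=O\bigl(e^{-cn}\min(1,\lambda)+e^{-cn^2}\bigr).
\]

Suppose first that $\lambda\le n^2$. Then $K\le n^2M+1$, so $V\le M^3$. By Lemma~\ref{lem:wide}, $B_\sigma$ fails with probability at most $2M^{4-n/30}\le e^{-cn^2}$.

On $\cD\setminus\cE$, take a non-sink $x$ that cannot reach a sink $v$. If $x$ were pendant, its out-neighbour would be a second sink and $\cE$ would hold. So $|\Out(x)|\ge3$. Moreover, either $x$ is narrow, or $B_\sigma$ fails, or $v$ is not $\sigma$-accessible. By Lemma~\ref{lem:narrow}(a),
\[
\Prb(\cD\setminus\cE)\le n^C\lambda\mu+2e^{-cn^2}.
\]
This suffices, since $\lambda\le n^2\min(1,\lambda)$.

Now suppose that $\lambda>n^2$. On $\cD\setminus\cE$, either $Z=1$ and the game is not weakly acyclic, or $Z\ge2$ and $Y=0$. Both events have probability $O(e^{-cn})$, by Theorem~\ref{thm:wac} and Lemma~\ref{lem:pendant}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:equal} and~\ref{thm:dichotomy}}\label{app:last}

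Both proofs use the following \emph{backward exploration} from a vertex $v$. Initially only $v$ is discovered and no line is \emph{captured}. Following a fixed rule, choose a discovered vertex $y$ and an uncaptured line through $y$, such that this pair has not been chosen before. Ask whether $y$ wins the line. If it does, the line is captured and all its vertices are discovered. Repeat for as long as possible.

At the end, the discovered set is $\In(v)$, and the captured lines are those whose winner is in $\In(v)$. A question about an $i$-line on which $j$ questions have already failed succeeds with conditional probability $1/(k_i-j)$. If $\Phi$ is the sum of the sizes of the captured lines, then at the end
\begin{equation}\label{eq:fail}
\text{the number of failed questions is at least }n|\In(v)|-\Phi.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Here $\lambda=n(k-1)k^{1-n}$, which lies between $k^{-n}$ and $n2^{2-n}$. If $k\le e^{c_0n}$ for a sufficiently small constant $c_0>0$, then both $e^{-n(n-1)}$ and the additive error in Theorem~\ref{thm:main} are $O(e^{-n}\lambda)$, and the result follows. So assume that $k>e^{c_0n}$.

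For a sink $v$, let $n+t(v)$ be the number of lines whose winner is in $\In(v)$. Call $v$ \emph{secluded} if $t(v)=0$, and let $X$ be the number of secluded sinks. A sink is secluded exactly when each of its $n(k-1)$ neighbours loses its other $n-1$ lines. These lines are all distinct, so
\[
\E X=\beta:=(1-1/k)^{n(n-1)(k-1)}=\bigl(1+O(n^2/k)\bigr)e^{-n(n-1)}.
\]

\emph{Step 1: the other sinks are accessible.} Condition on $v$ being a sink, and start the backward exploration with its $n$ lines already captured. Fix $1\le t\le n^{20}$.

An uncaptured line meets each captured line at most once. So, in a run with exactly $t$ successes, each question has success probability between $1/k$ and $2/k$. Such a run has at most $n(n+t)k$ questions, and it is determined by the positions of its successes. It ends with $|\In(v)|\ge(n+t)k-(n+t)^2$. By \eqref{eq:fail}, it has at least $(n-1)(n+t)k-n(n+t)^2$ failures. Hence
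\begin{align*}
\Prb(t(v)=t\mid v\text{ is a sink})&\le\binom{n(n+t)k}{t}\Bigl(\frac2k\Bigr)^t\exp\Bigl(-(n-1)(n+t)+\frac{n(n+t)^2}{k}\Bigr)\\
&\le2e^{-n(n-1)}\bigl(2n(n+1)e^{2-n}\bigr)^t.
\end{align*}
The sum over $1\le t\le n^{20}$ is $O(n^2e^{-n}\beta)$.

If $t(v)>n^{20}$, then $\In(v)$ contains more than $n^{19}$ lines in some direction $i$. Partition $[n]\setminus\{i\}$ into three sets of size at most $\lceil n/3\rceil$. An $i$-line is determined by its projections onto these three sets, so on one of them the lines have more than $n^6$ different projections. Choose a split in which $I$ contains this set and $i$. Then $\In(v)$ meets more than $kn^6$ rows.

There are at most $n2^n$ splits. By Lemma~\ref{lem:access}(b), the conditional probability that $t(v)>n^{20}$ and $v$ is accessible for no split is at most $n2^ne^{-n^3/2}$. Summing over $v$, we find that, except with probability $O(n^2e^{-n}\beta)$, every sink is secluded or is accessible for some split.

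\emph{Step 2: reduction to the two obstructions.} Every split has $P\ge k^{n/2-1}$. By Lemma~\ref{lem:wide}, all the events $B_\sigma$ hold except with probability $O(e^{-n}\lambda)$.

If $v$ is secluded, then some line is disjoint from $\In(v)$, and this line contains a non-sink. So $\{X\ge1\}\subseteq\cD$. Arguing with Lemma~\ref{lem:narrow}(a) as in the proof of Theorem~\ref{thm:main}, we obtain
\begin{equation}\label{eq:union}
\Prb(\cD)=\Prb(\cE\cup\{X\ge1\})+O\bigl(e^{-cn}(\lambda+\beta)\bigr).
\end{equation}

\emph{Step 3: the obstructions rarely occur together.} Condition on $v$ being a secluded sink. The winners remain independent. The lines through $v$ are won by $v$. Every other line through a neighbour of $v$ has a winner that is uniform on $k-1$ vertices, and the remaining lines are unaffected.

Neither a pendant vertex nor its out-neighbour can lie on a line through $v$. So the conditional expectation of $Y$ is at most $(k/(k-1))^{2n}\lambda\le2\lambda$. Hence $\Prb(\cE\cap\{X\ge1\})\le\E[XY]\le2\beta\lambda$.

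Any other sink $v'$ differs from $v$ in at least two coordinates, say $1$ and $2$. Consider the lines in direction $j$ through a neighbour of $v'$ in direction $i$, where $i,j\ge3$ are distinct. There are $(n-2)(n-3)(k-1)$ of them, and they are unaffected by the conditioning. If $v'$ is secluded, none of them is won by the neighbour in question. Therefore
\[
\E[X(X-1)]\le\beta\,k^n(k-1)^{-n}(1-1/k)^{(n-2)(n-3)(k-1)}=O(e^{-n}\beta).
\]
By \eqref{eq:bonf}, $\Prb(X\ge1)=(1+O(e^{-n}))\beta$. Together with \eqref{eq:union} and Lemma~\ref{lem:pendant}, this gives
\[
\Prb(\cD)=\bigl(1+O(e^{-cn})\bigr)\bigl((1-e^{-1})\lambda+\beta\bigr).
\]
Dividing by \eqref{eq:Z} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We may assume that $\eps\le1$. We take $\delta$ small in terms of $\eps$. Since $2\le K\le e^{\delta n}$, this forces $n$ to be large, and $2^n\le V\le e^{\delta n^2}$.

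Let $\sigma$ be the standard split, and let $\sigma'$ be obtained from it by exchanging $I$ and $J$. By Lemma~\ref{lem:wide}, $B_\sigma$ and $B_{\sigma'}$ both hold except with probability $1/V$. By Lemma~\ref{lem:narrow}(a), the expected number of narrow non-sinks is at most
\[
\lambda+n^C\lambda\mu\le2nK^2/V\le V^{-1/2}.
\]

Put $m_1=K^3n^{10}$. A set of more than $m_1$ vertices meets more than $K^2n^{10}$ long lines. It therefore meets more than $Kn^5$ rows of $\sigma$ or of $\sigma'$. By Lemma~\ref{lem:access}(b), except with probability $2Ve^{-n^2/2}\le1/V$, every $v$ with $|\In(v)|>m_1$ is accessible for one of the two splits. Outside the three exceptional events, every such $v$ can be reached from every non-sink.

It remains to exclude $|\In(v)|=m$ for $(1+\eps)K\log K<m\le m_1$. Run the backward exploration from $v$. Let $\Psi$ be the number of questions asked so far, and $\Phi$ the total size of the lines captured so far. Put $\theta=\log(8/\eps)$. A question in direction $i$ multiplies $e^{-\theta\Phi/K}$ by a factor whose conditional expectation is at most
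\[
1-\frac{1-e^{-\theta k_i/K}}{k_i}\le1-\frac{1-e^{-\theta}}{K},
\]
by concavity of $u\mapsto1-e^{-\theta u}$. So $\exp\bigl(((1-e^{-\theta})\Psi-\theta\Phi)/K\bigr)$ is a supermartingale starting at $1$.

Suppose that the exploration ends with $|\In(v)|=m$. Let $U$ be uniform on this set, let $U_{-i}$ be $U$ with coordinate $i$ deleted, and let $H$ denote entropy in bits. Each captured line lies in $\In(v)$ and has at least two vertices, so the chain rule gives
\[
\log_2m=H(U)\ge\sum_iH(U_i\mid U_{-i})\ge\Phi/m.
\]
Also $\Psi\ge nm-\Phi$, by \eqref{eq:fail}. For small $\delta$ we have $(1+\theta)\log_2m_1\le\eps n/8$. Markov's inequality now gives
\begin{align*}
\Prb(|\In(v)|=m)&\le\exp\Bigl(-\frac mK\bigl((1-\eps/8)n-(1+\theta)\log_2m\bigr)\Bigr)\\
&\le e^{-(1-\eps/4)mn/K}\le K^{-(1+\eps/2)n}.
\end{align*}
The sum over $v$ and $m$ is at most $m_1K^{-\eps n/2}\le V^{-\eps/3}$. Adding the four failure probabilities proves the theorem with $c=\eps/4$.
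\end{proof}

\subsection{On the tightness of Theorem~\ref{thm:dichotomy}}

Take $\kk=(2,\dots,2,2^n)$, so that $\lambda\to2$. By Lemma~\ref{lem:pendant}, with probability bounded away from zero some sink cannot be reached from some non-sink. By \eqref{eq:growth}, with probability tending to $1$ every sink can be reached from at least $K(5/4)^{n/10}$ vertices. For large $n$ this exceeds $(1+\eps)K\log K$. So the conclusion of Theorem~\ref{thm:dichotomy} fails for $\delta=\log2$.

\end{document}
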